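# Cellular Automata over Solvable Groups Are as Hard to Predict on Average as in the Worst Case, for Non-uniform Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moore and Pnin showed that the cellular automaton (CA) whose rule is multiplication in a finite solvable group $G$ can be predicted $t$ steps ahead in depth $\mathcal O(\log^2 t)$. We ask whether a uniformly random initial row is any easier than the worst one. For non-uniform circuits it is not. Any predictor that is right on a fraction $1/3+1/\mathrm{poly}(t)$ of the rows, for all large $t$, can be turned into an exact one by threshold circuits of constant depth and polynomial size. Under the same reductions, exact prediction is equivalent to counting paths modulo the primes dividing $|N|$, where $N$ is the smallest normal subgroup with $G/N$ nilpotent.

Suppose that directed reachability has no non-uniform circuits of logarithmic depth. Then the nilpotent groups are the only solvable ones for which such circuits beat the rate $1/3$ in this sense. If $N$ is Abelian, they attain the rate $1/|N|$ and cannot beat it. The proofs rest on an unconditional theorem: a thin strip along the edge of a random light-cone carries out an almost uniformly random unitriangular linear map.

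## 1 Introduction

A linear function has no especially hard inputs. Since $f(a)=f(a+r)-f(r)$, and since $r$ and $a+r$ are both uniform when $r$ is, an algorithm that evaluates $f$ on most inputs can be used to evaluate it on all of them.

One expects nothing of the kind from a non-linear dynamical system. Proofs that a CA is hard to predict, such as those for rule 110 [17] and the planar majority rule [14], use carefully engineered initial conditions. They say nothing about a row chosen at random.

Here we study the rule $\phi(a,b)=ab$ over a finite group $G$. Moore [15] gave fast algorithms for some of these CAs. Moore and Pnin [16] then placed all solvable groups in $\mathbf{ACC}^1$, by splitting the CA into layers, each linear once the earlier ones are known. They placed nilpotent groups in $\mathbf{ACC}^0$. These CAs are neither linear nor arbitrary, which suggests a question: *is a typical initial row any easier to predict than the worst one?*

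Consider the smallest non-Abelian group, $S_3$. Its elements are pairs $(v,\sigma)$ with $v\in\mathbb Z_3$ and $\sigma=\pm1$, and the rule is

$$(v,\sigma)(v',\sigma')=(v+\sigma v',\ \sigma\sigma').$$

The signs obey Pascal's rule mod 2 and are easy to predict. Guessing $v$ then gives the right state one time in three. Superposition lets us randomize the initial $v$'s, but it leaves the signs untouched, and the difficulty lies in the way the signs steer the $v$'s.

We show that any inverse-polynomial improvement on this guess, for all large $t$, is as hard as predicting every row. The same constant $1/3$ works for every solvable group (theorem 2). That theorem also identifies the worst-case problem: it amounts to counting paths modulo the primes that divide the order of the nilpotent residual $N$. When $N$ is Abelian, beating the rate $1/|N|$ of the obvious guess is already as hard as directed reachability (theorem 3). All these reductions are non-uniform threshold circuits of constant depth and polynomial size.

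The idea is to describe a light-cone by its left edge. A perturbation near that edge is propagated by a product of unitriangular matrices, each depending on a short window of the edge. We prove that this product equidistributes in polynomial time (theorem 1). Any desired matrix can therefore be realized by a stretch of the edge, and a whole computation can be hidden in a row that looks random.

Several tools are borrowed. We hide the computation by Kilian's randomization of group products [12], and we isolate its output with a commutator, as in Barrington [2] and Ben-Or and Cleve [4]. We read the output with a Fourier weight test of the kind used by Goldreich and Levin [8] and Kushilevitz and Mansour [13].

The closest earlier results that we know are the following. Beaudry et al. [3] put circuit evaluation over solvable semigroups in $\mathbf{DET}$, and their lower bounds use circuits of arbitrary shape. Ishai and Kushilevitz [11] randomize path counting with triangular matrices, and Degwekar et al. [6] deduce average-case hardness against $\mathbf{NC}^1$ for problems about matrices. Applebaum et al. [1] obtain cryptographic hardness from random initial states, for specially built automata with site-dependent rules, assuming that random linear codes are hard to decode. In our setting the rule is given in advance, the distribution is uniform, and the predictor sees the entire initial row. We know of no earlier hardness result for path counting or reachability for the CA of a solvable group, even in the worst case.

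## 2 Definitions

The *light-cone* below a row $a=(a_0,\ldots,a_t)\in G^{t+1}$ is given by

$$s_{0,x}=a_x,\qquad s_{\tau+1,x}=s_{\tau,x}\,s_{\tau,x+1}. \tag{1}$$

Its final state is $\Phi_t(a)=s_{t,0}$, and *exact prediction* is the family $\Phi=(\Phi_t)$. The group is fixed, and constants may depend on it.

A *predictor* is any family $P$ of functions $P_t:G^{t+1}\to G$. Its *success rate* is the probability that $P_t(a)=\Phi_t(a)$ for uniform $a$. We say that $P$ *beats* $\theta$ if, for some $k$, its success rate is at least $\theta+t^{-k}$ for all sufficiently large $t$.

The *nilpotent residual* $N$ is the last term of the lower central series of $G$. Thus $G/N$ is nilpotent and $[N,G]=N$. We write $N'=[N,N]$.

A *chief factor* is a quotient $W/B$, where $B<W$ are normal in $G$ and no normal subgroup of $G$ lies strictly between them. It is *central* if conjugation by $G$ acts trivially on it. An Abelian chief factor is an irreducible $G$-module over $\mathbb Z_p$ for some prime $p$. In a solvable group all chief factors are Abelian. A *character* will always mean a homomorphism to the unit circle. The group theory we use can be found in [9].

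**All circuit families in this paper are non-uniform and of polynomial size.** A *threshold circuit* has NOT gates and AND, OR and majority gates of unbounded fan-in. Those of constant depth define $\mathbf{TC}^0$, and $\mathbf{ACC}^0\subseteq\mathbf{TC}^0\subseteq\mathbf{NC}^1$. One problem *reduces* to others if it has constant-depth threshold circuits with oracle gates for them. This relation is transitive.

The problem $\mathrm{PATH}_p$ takes a strictly upper triangular $m\times m$ matrix $X$ over $\mathbb Z_p$ and returns

$$f(X)=\big((I-X)^{-1}\big)_{1m},$$

the weighted number of paths from vertex $1$ to vertex $m$. This is the basic problem of the class $\mathbf{Mod}_p\mathbf L$, which also captures determinants mod $p$ [5]. The problem REACH is reachability in directed graphs, which is $\mathbf{NL}$-complete.

We use two known results about circuits.

**Fact 1** ([16], theorem 3 and its corollary). *Over a fixed finite nilpotent group, any family of algebraic circuits computes functions in $\mathbf{ACC}^0$.* Here an algebraic circuit is one whose gates multiply group elements. Inverses are available as powers.

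**Fact 2** (Reinhardt and Allender [18]; see also Wigderson [19]). *REACH has polynomial-size acyclic branching programs with exactly one accepting path on positive instances and none on negative ones.* So an instance of REACH projects to a matrix $X$ of polynomial size, the same for every $p$, for which $f(X)$ is the answer.

## 3 Prediction by counting paths

We begin with the upper bound. It is the layer-by-layer method of [3, 16], with a record of which primes are needed.

**Lemma 1.** *Let $W\le N$ be normal in $G$, with $N/W$ solvable. The functions computed by any polynomial-size family of algebraic circuits over $G/W$ reduce to the problems $\mathrm{PATH}_p$ with $p$ dividing $|N/W|$.*

**Proof.** For $W=N$ this is fact 1. We descend from $N$ one chief factor at a time. Suppose that $V=W/B$ is a chief factor over $\mathbb Z_p$, and that the value $h\in G/W$ of every gate is known. Choose coset representatives $\rho(h)\in G/B$, and write each gate's value in $G/B$ as $v\rho(h)$ with $v\in V$. The $V$-component of $v\rho(h)\cdot v'\rho(h')$ is

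$$v+h\cdot v'+\kappa(h,h'),\qquad\text{where }\ \kappa(h,h')=\rho(h)\rho(h')\rho(hh')^{-1}\in V.$$

This is an acyclic system of affine equations with known coefficients. Make a vertex for each coordinate of each $v$, with the coefficients as edge weights. Add a source whose edges supply the inputs and constant terms. Each coordinate is then a weighted path count from the source, so one layer of $\mathrm{PATH}_p$ gates finds them all. The number of chief factors is constant. ∎

## 4 The edge of a random light-cone

Throughout this section and the next, $V=W/B$ is a non-central Abelian chief factor of a finite group $G$, over $\mathbb Z_p$. Let $K\ne1$ be the group of automorphisms of $V$ induced by conjugation. Let $R$ be the ring spanned by $K$ inside $\mathrm{End}(V)$.

The finite ring $R$ has a faithful irreducible module, so it is simple by Wedderburn's theorem. The differences $\alpha-\alpha'$ of elements of $K$ span a non-zero two-sided ideal. Hence

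$$\text{the differences }\alpha-\alpha'\ \ (\alpha,\alpha'\in K)\ \text{ span }R. \tag{2}$$

A light-cone over $K$ is determined by its *left edge* $u_\tau=s_{\tau,0}$, since

$$s_{\tau,x+1}=s_{\tau,x}^{-1}\,s_{\tau+1,x}. \tag{3}$$

Any sequence $u$ can occur. Induction on $x$ using (3) shows that, for $x\ge1$,

$$s_{\tau,x}=b\,u_\tau^{(-1)^x}\,b'\,u_{\tau+x}, \tag{4}$$

where $b,b'\in K$ depend only on the letters strictly between $u_\tau$ and $u_{\tau+x}$. In particular, the map

$$\nabla_t:(u_0,\ldots,u_t)\mapsto(s_{0,0},\ldots,s_{0,t})$$

from edges to initial rows is a bijection of $K^{t+1}$. By (3), it has algebraic circuits of size $\mathcal O(t^2)$.

Fix a width $n\ge2$. Let $U$ be the group of upper unitriangular matrices over $R$, with rows and columns indexed by $0,\ldots,n$. Write $E_{xy}$ for the matrix units. For a word $u$ of length $t+n-1$ over $K$, define its *transfer matrix*

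$$M(u)=M_{t-1}\cdots M_1M_0,\qquad M_\tau=I+\sum_{x=0}^{n-1}s_{\tau,x}E_{x,x+1}.$$

The factor $M_\tau$ depends only on the window $u_\tau\cdots u_{\tau+n-1}$. Call a word $z$ of length $n-1$ a *spacer*. Every window of length $n$ in a word $wzw'$ lies in exactly one of $wz$ and $zw'$, so

$$M(wzw')=M(zw')\,M(wz). \tag{5}$$

For $t\ge n$, $a\in G^{t+1}$ and $v\in W^{n+1}$, let $va$ denote the perturbed row $(v_0a_0,\ldots,v_na_n,a_{n+1},\ldots,a_t)$. Let $\bar v_x$ be the image of $v_x$ in $V$.

**Lemma 2.** *Let $u$ have length $t+n-1$, and suppose that the image of $a$ in $K^{t+1}$ is $\nabla_t(u_0,\ldots,u_t)$. Then $\Phi_t(va)\Phi_t(a)^{-1}$ lies in $W$, and its image in $V$ is $\sum_x M(u)_{0x}\,\bar v_x$.*

**Proof.** Extend $a$ to the right so that the left edge of its image over $K$ begins with all of $u$. This does not affect $\Phi_t$. The identity $(vs)(v's')=v\,(sv's^{-1})\,ss'$ shows that the two light-cones differ everywhere by left factors in $W$. The images of these factors in $V$ satisfy

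$$\bar v_{\tau+1,x}=\bar v_{\tau,x}+s_{\tau,x}\,\bar v_{\tau,x+1},$$

where $s_{\tau,x}$ acts through its image in $K$. They vanish for $x>n$, and on the remaining coordinates this step is multiplication by $M_\tau$. ∎

We now show that a random word has a nearly uniform transfer matrix, even when both of its ends are prescribed. Let $\pi:U\to R^n$ be the homomorphism that reads off the first superdiagonal. Distances between distributions are in total variation.

**Lemma 3.** *There is a constant $C_1$ with the following property. For any spacers $z,z'$ and a uniform word $w$ of any fixed length at least $C_1n^2$, the distribution of $\pi(M(zwz'))$ is at distance less than $1/4$ from uniform.*

**Proof.** First suppose only that $|w|\ge n$, and put $u=zwz'$. Take linear maps $\lambda_0,\ldots,\lambda_{n-1}:R\to\mathbb Z_p$, not all zero. The corresponding Fourier coefficient of $\pi(M(u))$ is $\mathbb E\,e^{2\pi iF/p}$, where

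$$F=\sum_\tau\sum_y\lambda_y(s_{\tau,y}).$$

Let $x$ be the largest index with $\lambda_x\ne0$, and let $\tau_0$ be the position of the first letter of $w$. Then position $\tau_0+x$ is also in $w$.

Suppose that $x\ge1$. Fix every letter except $\alpha=u_{\tau_0}$ and $\beta=u_{\tau_0+x}$. The only term of $F$ that can involve both is $\lambda_x(s_{\tau_0,x})$. So by (4),

$$F=F_1(\alpha)+F_2(\beta)+\lambda_x\big(b\,\alpha^{(-1)^x}\,b'\beta\big).$$

If this were constant, taking differences in both variables would give

$$\lambda_x\big(b(\alpha-\alpha')b'(\beta-\beta')\big)=0\qquad\text{for all }\alpha,\alpha',\beta,\beta'\in K.$$

By (2), $\lambda_x$ would vanish on $bRb'R=R$, a contradiction. If $x=0$, fix every letter except $\alpha=u_{\tau_0}$. Then $F$ is $\lambda_0(\alpha)$ plus a constant, and is again non-constant by (2).

In either case, the conditional expectation is an average of at most $|K|^2$ $p$'th roots of unity that are not all equal. There are finitely many such averages. So the Fourier coefficient has modulus at most some $\gamma<1$ that depends only on $p$ and $|K|$.

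If $|w|\ge2jn$, cut $w$ into $j$ pieces of length at least $n$, separated by spacers, and condition on the spacers. By (5), $\pi(M(u))$ becomes a sum of $j$ independent variables of the kind just treated. Every non-trivial Fourier coefficient therefore has modulus at most $\gamma^j$. By Cauchy–Schwarz and Parseval, the distance from uniform is at most $\frac12|R|^{n/2}\gamma^j$. This is less than $1/4$ for some $j=\mathcal O(n)$. ∎

To pass from the superdiagonal to the whole matrix, we use the standard method of bounding a spectral gap by a diameter [7]. Much finer comparisons of random walks with their Abelian projections are known in other settings [10], but a crude bound is enough here.

**Lemma 4.** *Let $\mu$ be a distribution on $U$ whose image under $\pi$ is at distance less than $1/4$ from uniform. If $\varphi:U\to\mathbb R$ has sum zero, then*

$$\|\mu*\varphi\|_2^2\le\Big(1-\frac1{256\,n^8}\Big)\|\varphi\|_2^2 .$$

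**Proof.** Take $\|\varphi\|=1$. Write $g\varphi$ for the left translate of $\varphi$, and put $d(g)=\|g\varphi-\varphi\|$. Then $d(gh)\le d(g)+d(h)$ and $d(g^{-1})=d(g)$. For independent samples $g,g'$ from $\mu$, set

$$\delta^2=\mathbb E\,\|g\varphi-g'\varphi\|^2=2-2\|\mu*\varphi\|^2 .$$

Some $g_0$ has $\mathbb E\,d(g_0^{-1}g)^2\le\delta^2$. By Markov's inequality, $d(g_0^{-1}g)\le2\delta$ with probability at least $3/4$. Hence the set $\{\pi(h):d(h)\le2\delta\}$ contains more than half of $R^n$, and every vector is a sum of two of its members. So every vector of $R^n$ equals $\pi(h)$ for some $h$ with $d(h)\le4\delta$.

Let $U_k$ consist of the matrices whose first $k-1$ superdiagonals vanish. We claim that, for $y-x=k$ and $r\in R$, there is an $h_{xy}(r)\in U_k$ whose $k$'th superdiagonal is $rE_{xy}$, with

$$d(h_{xy}(r))\le4^{\lceil\log_2k\rceil}\cdot4\delta\le16k^2\delta .$$

We have just proved this for $k=1$. For $k>1$, put $x'=\lfloor(x+y)/2\rfloor$ and take the commutator of $h_{xx'}(r)$ and $h_{x'y}(1)$. It lies in $U_k$, has the required $k$'th superdiagonal, and is a product of four factors covered by the induction.

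By clearing one superdiagonal at a time, any $g\in U$ can be written as a product of at most $n^2$ such matrices. Thus $d(g)\le16n^4\delta$ for all $g$. Since $\varphi$ has sum zero, the average of $d(g)^2$ over $U$ is $2$. Therefore $\delta^2\ge1/(128n^8)$, as required. ∎

**Theorem 1.** *For each non-central Abelian chief factor there is a constant $C_2$ with the following property. For any $n\ge2$, any spacers $z,z'$, and a uniform word $w$ of any fixed length at least $C_2n^{12}$,*

$$\Big|\,|U|\cdot\Pr[M(zwz')=h]-1\,\Big|\le2^{-n}\qquad\text{for every }h\in U.$$

*In particular, every $h\in U$ occurs.*

**Proof.** Cut $w$ into $J$ pieces of length at least $C_1n^2$, separated by spacers, and condition on the spacers. By (5), the distribution of $M(zwz')$ is a convolution of $J$ distributions. Each satisfies the hypothesis of lemma 4, by lemma 3.

Apply them in turn to the point mass at $I$ minus the uniform distribution. This function has sum zero and norm at most $1$. So each probability differs from $1/|U|$ by at most $(1-1/(256n^8))^{J/2}$. Since $\log|U|=\mathcal O(n^2)$, some $J=\mathcal O(n^{10})$ suffices. Finally, average over the spacers. ∎

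## 5 Hiding a computation in a random row

From now on we take $n=2m+1$, and we regard $\mathbb Z_p$ as the scalars in $R$.

**Lemma 5.** *For $m\ge2$ there are $S\le2m^2$ matrices $g_1,\ldots,g_S\in U$, each depending on at most one entry of $X$, such that*

$$g_S\cdots g_1=I+f(X)E_{0,m+1}.$$

**Proof.** Let $g$ be the product of the matrices $I+X_{ij}E_{ij}$ for $1\le i<j\le m$, with $i$ increasing from left to right. Its expansion has one term for each path, so $g_{1m}=f(X)$. Put

$$\Gamma=g^{-1}(I+E_{01})\,g=I+\sum_{j=1}^m g_{1j}E_{0j},\qquad \Delta=I+E_{m,m+1}.$$

Then $\Gamma\Delta\Gamma^{-1}\Delta^{-1}=I+g_{1m}E_{0,m+1}$. Written out, this product has $2m(m-1)+4\le 2m^2$ elementary factors. ∎

The next lemma is the main reduction. It needs only a small bias in the predictor's error.

**Lemma 6.** *There is a constant $C$ such that the following holds whenever $m\ge7$, $t\ge Cm^{14}$ and $\varepsilon\ge2^{-m/4}$. Let $A\ge W$ be normal in $G$, and let $\psi$ be a character of $A$ that is trivial on $B$ but not on $W$. Suppose that $P_t(a)\Phi_t(a)^{-1}\in A$ for every $a$, and that*

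$$e(a)=\psi\big(P_t(a)\Phi_t(a)^{-1}\big)\qquad\text{satisfies}\qquad|\mathbb E_a\,e(a)|\ge\varepsilon .$$

*Then $\mathrm{PATH}_p$ on $m$ vertices has a threshold circuit of constant depth and size polynomial in $t/\varepsilon$, with gates for $P_t$ and for the map $\nabla_t$ over $K$.*

**Proof.** It is enough to test whether $f(X)=0$, since subtracting a constant from $X_{1m}$ subtracts it from $f(X)$. We describe one random trial, compute its bias, and then repeat it. Note that $\psi$ induces a non-trivial character of $V$, which we also call $\psi$.

*The trial.* Take $g_1,\ldots,g_S$ from lemma 5. Write $g_k(\xi)$ for the value of $g_k$ when the entry it reads is $\xi\in\mathbb Z_p$; a constant factor may be assigned any entry. For $C$ large enough, we can fix lengths $l_k\ge C_2n^{12}$ with $\sum_k(l_k+n-1)=t$. Make the following choices without looking at $X$.

1. Choose independent uniform spacers $z_0,\ldots,z_S$ and matrices $r_0,\ldots,r_S\in U$.
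2. For each $k$ and $\xi$, independently choose $w_k(\xi)$ uniformly among the words of length $l_k$ with
$$M\big(z_{k-1}\,w_k(\xi)\,z_k\big)=r_k\,g_k(\xi)\,r_{k-1}^{-1}.$$
Such words exist by theorem 1.
3. Choose independent uniform elements $q_0,\ldots,q_t$ of the kernel of $G\to K$, and a uniform $v\in W^{n+1}$.

On input $X$, let $w_k$ be the word selected by the entry that $g_k$ reads, and form

$$u=z_0w_1z_1\cdots w_Sz_S .$$

This word has length $t+n-1$. Compute $c=\nabla_t(u_0,\ldots,u_t)$, and set $a_x=\rho(c_x)q_x$, where $\rho:K\to G$ is a fixed choice of representatives. Query the predictor at $a$ and at $va$, and form

$$Z=\psi\big(P_t(va)P_t(a)^{-1}\big)\cdot\psi\Big(-\sum_x(r_Sr_0^{-1})_{0x}\,\bar v_x\Big).$$

*What the trial measures.* By (5), and since $r_SE_{0,m+1}=E_{0,m+1}$,

$$M(u)=r_S\big(I+f(X)E_{0,m+1}\big)r_0^{-1}=r_Sr_0^{-1}+f(X)\,E_{0,m+1}\,r_0^{-1}. \tag{6}$$

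We also have the factorization

$$P_t(va)P_t(a)^{-1}=\big(P_t(va)\Phi_t(va)^{-1}\big)\big(\Phi_t(va)\Phi_t(a)^{-1}\big)\big(\Phi_t(a)P_t(a)^{-1}\big).$$

All three factors lie in $A$, so $Z$ is well defined. Applying lemma 2 and (6) to the middle factor gives

$$Z=e(va)\,\overline{e(a)}\,\chi(v),\qquad\chi(v)=\psi\Big(f(X)\sum_x(r_0^{-1})_{m+1,x}\,\bar v_x\Big). \tag{7}$$

Here $\chi$ is a character of $W^{n+1}$ that depends only on $r_0$ and $f(X)$.

*The row is almost uniform.* Fix $X$. The matrices $r_0$ and $h_k=r_kg_kr_{k-1}^{-1}$, for $1\le k\le S$, are independent and uniform. Given $r_0$ and the spacers, the words $w_k$ are therefore independent. Each is obtained by choosing a uniform transfer matrix, and then a uniform word with that matrix. By theorem 1, each is within $2^{-n}$ of a uniform word.

Since $\nabla_t$ is a bijection, the triple $(a,r_0,v)$ is within $S2^{-n}$ of uniform on $G^{t+1}\times U\times W^{n+1}$. By (7), $Z$ is a function of this triple, of modulus $1$. Treating the triple as exactly uniform changes $\mathbb EZ$ by at most $2S2^{-n}\le2m^24^{-m}\le2^{-m}$.

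*The bias.* For any character $\chi$ of $W^{n+1}$, and independent uniform $a$ and $v$, put

$$Q(\chi)=\mathbb E_a\big|\mathbb E_v\,e(va)\chi(v)\big|^2=\mathbb E_{a,v}\,e(va)\,\overline{e(a)}\,\chi(v).$$

To see the second equality, expand the square with variables $v,v'$, and change variables to $v'a$ and $vv'^{-1}$. Distinct characters are orthonormal, so Bessel's inequality gives $\sum_\chi Q(\chi)\le1$. Jensen's inequality gives $Q(1)\ge\varepsilon^2$.

If $f(X)=0$, the character in (7) is trivial, and so

$$\mathbb E\,\mathrm{Re}\,Z\ge\varepsilon^2-2^{-m}.$$

Suppose that $f(X)\ne0$. The $m$ entries $(r_0^{-1})_{m+1,x}$ with $x>m+1$ are independent and uniform in $R$. The map sending $r$ to the character $\bar v\mapsto\psi(f(X)\,r\bar v)$ is a non-trivial homomorphism on the additive group of $R$. Hence $\chi$ is uniform on a set of at least $2^m$ characters, and the mean of $Q(\chi)$ is at most $2^{-m}$. In this case

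$$\mathbb E\,\mathrm{Re}\,Z\le2\cdot2^{-m}.$$

Our hypotheses give $\varepsilon^2\ge6\cdot2^{-m}$, so these two bounds differ by at least $\varepsilon^2/2$.

*The circuit.* Let the trial accept if $\mathrm{Re}\,Z$ exceeds a number chosen uniformly from $[-1,1]$. Its acceptance probabilities in the two cases are separated by a gap of at least $\varepsilon^2/4$. Run $\mathcal O(m^2/\varepsilon^4)$ independent trials, and compare the fraction that accept with the midpoint of this gap. By Hoeffding's inequality, the probability of error on each input can be made less than $p^{-m^2}$. Some setting of all the random choices is therefore correct for every $X$, and we fix it.

Each letter of $u$ now depends on at most one entry of $X$. Each letter of $a$ and of $va$ is a fixed function of one output of $\nabla_t$. Each trial's verdict is a fixed function of two answers of $P_t$, and one threshold gate combines the verdicts. ∎

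## 6 Worst and average cases for solvable groups

Lemma 6 requires a way to compute $\nabla_t$ over $K$, and this may itself be hard. We deal with it by descending through the group. What the predictor reveals about the earlier layers lets us attack the next one.

**Theorem 2.** *Let $G$ be a finite solvable group with nilpotent residual $N$. Under non-uniform constant-depth threshold reductions:*

1. *Exact prediction is equivalent to the collection of problems $\mathrm{PATH}_p$ with $p$ dividing $|N|$.*
2. *Exact prediction reduces to every predictor that beats $1/3$.*

**Proof.** By lemma 1 with $W=1$, exact prediction reduces to the stated problems. We show that each of them reduces to any predictor $P$ that beats $1/3$. This proves the second claim, and taking $P=\Phi$ proves the first.

Choose a chain of chief factors from $N$ down to $1$. Let $V=W/B$ be one of them, over $\mathbb Z_p$. Assume inductively that $\mathrm{PATH}_q$ reduces to $P$ for every prime $q$ dividing $|N/W|$. If $p$ is one of these primes, there is nothing to prove.

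Otherwise $V$ is a Sylow subgroup of $N/B$. We claim that it is not central. If it were, the Schur–Zassenhaus theorem would give $N/B=V\times D$, where $D$ has order prime to $p$. Then $D$ is characteristic in $N/B$, and the image of $[N,G]$ lies in $D$. This contradicts $[N,G]=N$. So $V$ is non-central, and in particular $|V|\ge3$.

Since $V$ is Abelian, the group $K$ induced on it is a quotient of $G/W$. By lemma 1 and the inductive assumption, both $\Phi$ modulo $W$ and the maps $\nabla_t$ over $K$ reduce to $P$.

Define a new predictor $\tilde P$. It returns $P_t(a)$ if that is correct modulo $W$, and otherwise returns a fixed member of the correct coset. Then $\tilde P$ reduces to $P$, and it is right whenever $P$ is. Summing over the characters of $V$, we get for some $k$ and all large $t$

$$\frac1{|V|}\sum_\psi\mathbb E_a\,\psi\big(\tilde P_t(a)\Phi_t(a)^{-1}\big)=\Pr\big[\tilde P_t(a)\Phi_t(a)^{-1}\in B\big]\ge\frac13+t^{-k}. \tag{8}$$

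The trivial character contributes $1/|V|\le1/3$. So for some non-trivial $\psi$, the expectation has modulus at least $t^{-k}$.

Now apply lemma 6 to $\tilde P$ with $A=W$, $t=\lceil Cm^{14}\rceil$ and $\varepsilon=t^{-k}$. Its hypotheses hold for all large $m$, and the remaining sizes can be tabulated. Thus $\mathrm{PATH}_p$ reduces to $P$. The induction has a constant number of steps, so the depth stays constant and the size polynomial. ∎

Combining this with fact 2 gives a conditional converse to both of the group algorithms in [16].

**Corollary.** *Let $G$ be solvable but not nilpotent. Suppose that polynomial-size circuits with binary gates and depth $\mathcal O(\log t)$ beat $1/3$. Then REACH has polynomial-size circuits of logarithmic depth. The same implication holds for depth $o(\log^2)$ on both sides.*

So, unless REACH is in non-uniform $\mathbf{NC}^1$, every solvable group falls on one side of a gap. If it is nilpotent, its CA can be predicted perfectly in $\mathbf{ACC}^0$. If it is not, no $\mathbf{NC}^1$ predictor beats $1/3$.

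**Example 1.** For $S_3$ we have $N=\mathbb Z_3$, so prediction is equivalent to $\mathrm{PATH}_3$. The rate $1/3$ is attained by computing the sign alone. Hence the constant in theorem 2 cannot be lowered unless $\mathrm{PATH}_3\in\mathbf{TC}^0$.

**Example 2.** The orders of $S_3$, $A_4$ and $S_4$ all involve the same two primes. But $A_4$ has $N=\mathbb Z_2^2$, so its CA is equivalent to $\mathrm{PATH}_2$. For $S_4$ we have $N=A_4$, and its CA is equivalent to $\mathrm{PATH}_2$ and $\mathrm{PATH}_3$ together.

## 7 The best rate for shallow circuits

For any finite group there is an obvious $\mathbf{ACC}^0$ predictor: compute the final state modulo $N$, and return a fixed member of that coset. Multiplying $a_0$ on the left by an element of $N$ multiplies $\Phi_t(a)$ by the same element. So this predictor's success rate is exactly $1/|N|$. We now bound how much better one can do.

**Theorem 3.** *Let $G$ be a finite group with nilpotent residual $N$. Under non-uniform constant-depth threshold reductions, REACH reduces to every predictor that beats $1/|N/N'|$.*

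**Proof.** We first check that no chief factor between $N'$ and $N$ is central. Let $T$ be the Sylow $p$-subgroup of $N/N'$. The nilpotent group $H=G/N$ acts on it, and $[T,H]=T$. Write $H=H_p\times H_{p'}$, where $H_p$ is the Sylow $p$-subgroup. Coprime action gives an $H$-invariant splitting

$$T=T_0\times[T,H_{p'}],$$

where $T_0$ is the subgroup fixed by $H_{p'}$. Then $[T_0,H]=T_0$. But $H$ acts on the $p$-group $T_0$ through a $p$-group, so $T_0$ is trivial. Averaging over $H_{p'}$ is therefore the zero map on $T$, and on every invariant section of $T$. On a central factor it would be the identity.

Now let $P$ beat $1/|N/N'|$. By fact 1, we can modify it as in the previous proof so that it is always correct modulo $N$. Apply the calculation (8) to $N/N'$. For some $k$ and every large $t$, it gives a non-trivial character $\psi$ of $N$ with

$$\big|\mathbb E_a\,\psi\big(P_t(a)\Phi_t(a)^{-1}\big)\big|\ge t^{-k}.$$

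In a chain of chief factors from $N'$ up to $N$, let $W/B$ be the first for which $\psi$ is non-trivial on $W$. Then $\psi$ is trivial on $B$, and $W/B$ is Abelian and non-central. The group $K$ induced on it is a quotient of $G/N$, so $\nabla_t$ is in $\mathbf{ACC}^0$.

Apply lemma 6 with $A=N$, $t=\lceil Cm^{14}\rceil$ and $\varepsilon=t^{-k}$, where $C$ is the largest of the constants for these chief factors. For every large $m$, we obtain a circuit for $\mathrm{PATH}_p$ on $m$ vertices, for some prime $p$. The prime may depend on $m$, but by fact 2 any prime will do for REACH. ∎

**Corollary.** *Assume that REACH is not in non-uniform $\mathbf{NC}^1$, and let $N$ be Abelian. Then the success rate $1/|N|$ is attained in $\mathbf{ACC}^0$, and no $\mathbf{NC}^1$ predictor beats it.*

This covers every metabelian group, since $N$ lies in the commutator subgroup.

**Example 3.** Under this assumption, the best rate is $1/4$ for $A_4$. For the dihedral group of order $2k$, it is the reciprocal of the largest odd divisor of $k$.

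## 8 Conclusion

Decomposing a group CA into linear layers yields lower bounds as well as algorithms. Near the edge of a random light-cone, a non-central layer performs an almost uniformly random triangular computation. For solvable groups and non-uniform circuits, this makes random rows as hard as the worst ones. Unless reachability has circuits of logarithmic depth, it also makes nilpotency the exact boundary, among solvable groups, for prediction in that depth.

We leave three questions open. First, what is the best rate when $N$ is not Abelian? Under the same assumption, our bounds place it between $1/12$ and $1/3$ for $S_4$, and between $1/8$ and $1/4$ for the binary tetrahedral group. We conjecture that it is $1/|N|$ for every solvable group.

Second, can the reductions be made uniform? The words with prescribed transfer matrices are built into our circuits, and we have not given an efficient way to sample them.

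Third, are random rows hard for a simple group such as $A_5$? Our method says nothing there, since there is no Abelian chief factor to perturb.
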